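\documentclass[manuscript,nonacm]{acmart}
\setcopyright{none}
\usepackage{amsmath,amsthm,enumitem}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\sgn}{sgn}

\title[Nash Equilibria of the Minority Game]{Nash Equilibria of the Minority Game: Optimal Distributed Algorithms up to Degree Four and Completeness at Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the minority game, each agent in a network picks one of two actions and wants to differ from as many neighbors as possible. Its pure Nash equilibria are the locally optimal cuts. On 3-regular networks, computing one in the LOCAL model is known to require $\Omega(\log\log n)$ randomized and $\Omega(\log n)$ deterministic rounds, while the best previous algorithms take $O(\log^6 n)$ and $\widetilde O(\log^8 n)$ rounds. We close both gaps. For maximum degree three or four, the complexity is $\Theta(\log\log n)$ with randomness and $\Theta(\log n)$ without it. More generally, these upper bounds hold for giving every node two neighbors of the opposite color in any bounded-degree graph of minimum degree three. We then show that the game changes character at large degree. Finding a pure $\varepsilon$-equilibrium of any graphical potential game with bounded degree, boundedly many actions and utilities in $[0,1]$ reduces in constant time to the minority game, at a degree that depends only on these bounds and on $\varepsilon$. In particular, our randomized bound does not extend to all constant degrees.
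\end{abstract}

\begin{document}
\maketitle

\section{Introduction}

When the payoff of an agent depends only on its neighbors in a network, as in graphical games~\cite{KLS}, everybody can check locally whether a Nash equilibrium has been reached. Reaching one is a different matter, since information may have to travel far before all agents are content. Hirvonen, Schmid, Chatterjee and Schmid~\cite{HSCS} turned this observation into a method: a lower bound for computing an equilibrium in the LOCAL model of distributed computing also bounds the convergence time of best responses.

Their main example of slow convergence is the minority game, whose pure equilibria are the locally optimal cuts of the network. Using a theorem of Balliu et al.~\cite{weak} about 3-regular graphs, they obtain lower bounds of $\Omega(\log n)$ rounds from a constant initial profile and $\Omega(\log\log n)$ rounds from a random one. They point out that they prove only lower bounds. This leaves a basic question about their example unanswered: how far do the agents really need to look?

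No sublinear algorithm was known, even for degree three, until Balliu et al.~\cite{potential} solved all bounded-degree local potential problems in $O(\log^6 n)$ randomized and $\widetilde O(\log^8 n)$ deterministic rounds. They single out locally optimal cut as perhaps the simplest locally checkable problem with such a wide gap, and ask whether $\log\log n$ is its correct randomized complexity. Chang and Dolatabadi~\cite{introvert} give an $\widetilde O(\log^2 n)$-round algorithm for a relaxation in which each node has almost a quarter of its edges cut. To our knowledge, no faster algorithm for exact equilibria has appeared.

This paper determines the complexity for maximum degree three and four: it is $\Theta(\log\log n)$ with randomness and $\Theta(\log n)$ without it (Corollary~\ref{cor:minority}). At these degrees an agent is content as soon as two of its edges are cut. We show how to guarantee two cut edges per node in every bounded-degree graph of minimum degree three (Theorem~\ref{thm:main}). This also matches the lower bounds of~\cite{weak} for 2-partial 2-coloring of $d$-regular graphs, for every constant $d\ge3$. Hence the bounds of~\cite{HSCS} on 3-regular networks are the best that their method can give, although best responses from a random profile can be exponentially slower (Proposition~\ref{prop:br}).

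Our second result explains why some restriction on the degree is needed. At sufficiently large constant degree, the minority game can express any given class of graphical potential games with bounded degree, boundedly many actions and fixed accuracy (Theorem~\ref{thm:complete}). An algorithm that solves the minority game at every constant degree therefore solves all of these games with constant overhead.

Several ingredients come from earlier work. Algorithms for $\Delta$-coloring split a graph into clusters that either contain a flexible subgraph or expand~\cite{GHKM,BBN}. Our version guarantees many \emph{distinct} neighboring clusters. Growing a solution from short cycles is familiar from sinkless orientation~\cite{GS}, and our randomized algorithm uses shattering~\cite{Beck,BEPS}. The obstacle here is that overlapping even cycles can demand incompatible colors. We avoid it by coloring first and then proving that enough properly colored short cycles exist. Degree four is also the limit of an argument of Pelayo-G\'omez~\cite{Pelayo} about Borel unfriendly partitions. Our completeness theorem is a distributed counterpart of the PLS-completeness of Max-Cut with edge weights~\cite{SY} or node weights~\cite{node}. Like those reductions, it steers indifferent nodes with weak signals, but it has neither large weights nor a common reference node at its disposal. It also uses the twin nodes of~\cite{potential} and a quadratization of parity in the spirit of~\cite{ABCG}.

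\section{Model}

\subsection{Graphical games}

A network $N=(V,E)$ is a simple graph with $n$ nodes and constant maximum degree $\Delta$. We write $B(v,t)$ for the ball of radius $t$ around $v$, and $B(v)=B(v,1)$. For a set $W$ of nodes, $e(W)$ counts the edges inside $W$ and $\partial W$ counts the edges leaving it. Logarithms are binary.

In a \emph{graphical game}, each node $v$ is an agent with a finite action set $A_v$ and a utility $u_v$ that depends only on the actions in $B(v)$. All strategies in this paper are pure. A profile is an \emph{$\varepsilon$-equilibrium} if no agent can gain more than $\varepsilon$ by changing its action, and a \emph{Nash equilibrium} if this holds with $\varepsilon=0$. The game is a \emph{potential game}~\cite{MS} if there is a function $\Phi$ of the profile such that, for every $v$, the difference $\Phi-u_v$ does not depend on the action of $v$.

In the \emph{minority game} the actions, also called colors, are $-1$ and $+1$. An edge is \emph{cut} if its endpoints have different colors, and every agent maximizes its number of cut edges. A profile is thus a Nash equilibrium exactly when every node has at least half of its edges cut. In a \emph{fair round} of best responses~\cite{HSCS}, every agent best-responds once, in an order chosen by an adversary.

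\subsection{Distributed complexity and partial colorings}

We use the LOCAL model~\cite{Linial}. In each synchronous round, nodes exchange messages of any size with their neighbors and compute without restriction. Each node knows $n$, its own utility function and a unique $O(\log n)$-bit identifier. Randomized algorithms use private coins, which can also generate the identifiers, and must succeed with probability at least $1-1/n$.

A \emph{greedy procedure} processes the nodes in an arbitrary order, and each step reads and writes only within constant distance of the current node. Such a procedure can be run in $O(\log^* n)$ rounds: color a suitable constant power of the graph with $O(1)$ colors~\cite{Linial} and process one color class at a time.

A \emph{2-partial 2-coloring} is a coloring with $\pm1$ in which every node has at least two cut edges.

\begin{theorem}[Balliu et al.~\cite{weak}]\label{thm:known}
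For every constant $d\ge3$, computing a 2-partial 2-coloring of $d$-regular graphs requires $\Omega(\log n)$ deterministic rounds and $\Omega(\log\log n)$ randomized rounds.
\end{theorem}

\section{The minority game up to degree four}\label{sec:small}

In this section we match Theorem~\ref{thm:known}.

\begin{theorem}\label{thm:main}
Fix $\Delta\ge3$. On networks whose degrees all lie between $3$ and $\Delta$, a 2-partial 2-coloring can be computed in $O(\log n)$ deterministic rounds and in $O(\log\log n)$ randomized rounds.
\end{theorem}

\begin{corollary}\label{cor:minority}
Let $\Delta\in\{3,4\}$. Computing a Nash equilibrium of the minority game on networks of maximum degree $\Delta$ has deterministic complexity $\Theta(\log n)$ and randomized complexity $\Theta(\log\log n)$. The same holds on $\Delta$-regular networks.
\end{corollary}

\begin{proof}
A node of degree three or four is best-responding exactly when it has at least two cut edges. The lower bounds therefore follow from Theorem~\ref{thm:known}.

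For the upper bounds, give each node of degree $d<3$ another $3-d$ edges, each leading to a node of a new 4-clique that it simulates. Apply Theorem~\ref{thm:main} and discard the cliques. Nodes of degree three or four have two cut edges, and nodes of degree two keep at least one. Finally, each node of degree one takes the color opposite to its neighbor. In a two-node component, only the node with the larger identifier does so. This step destroys no cut edge.
\end{proof}

We prove Theorem~\ref{thm:main} by contracting small connected pieces of the network. The degrees become large, while the demand stays at two edges per node. We then exploit this slack, first deterministically and then with randomness.

\subsection{Reduction to large degree}

Throughout, $D$ is a constant that is sufficiently large in terms of $\Delta$. The following two lemmas are proved in Appendix~\ref{app:graphs}.

\begin{lemma}\label{lem:facts}\leavevmode
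\begin{enumerate}[label=(\alph*),noitemsep]
\item If $N$ has minimum degree at least three and the nonempty set $W$ contains no even cycle, then $\partial W\ge\max\{3,|W|/3\}$.
\item A loopless multigraph with $k$ nodes, $1\le k\le m$, and at least $2k$ edges has a cycle of length at most $2\lceil\log m\rceil$. Two parallel edges count as a cycle.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:partition}
A network with degrees between $3$ and $\Delta$ can be partitioned in $O(\log^* n)$ deterministic rounds into connected parts of at most $D^8$ nodes, such that every part contains an even cycle or is adjacent to at least $D$ other parts.
\end{lemma}

The problem that remains after contracting the parts is the following \emph{sign problem}. We are given a simple graph $Q$ with at most $n$ nodes and maximum degree at most $\Delta_Q=D^9$. Each edge $uv$ has a label $\tau_{uv}\in\{\pm1\}$. Some nodes are \emph{exempt}, and all others have degree at least $D$. Signs $y_v\in\{\pm1\}$ \emph{satisfy} the edge $uv$ if $y_uy_v=\tau_{uv}$. The task is to find signs that give every non-exempt node at least two satisfied edges.

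\begin{lemma}\label{lem:reduction}
If the sign problem can be solved in $T$ rounds, then networks with degrees between $3$ and $\Delta$ can be 2-partially 2-colored in $O(T+\log^* n)$ rounds, using no additional randomness.
\end{lemma}

\begin{proof}
Compute the partition of Lemma~\ref{lem:partition}. Let $Q$ be the adjacency graph of the parts, and declare a part exempt if it contains an even cycle. Each part $P$ picks a spanning tree and a proper 2-coloring $\chi_P$ of that tree. An exempt part first picks an even cycle $C_P$ and lets its tree contain all but one edge of $C_P$, so that $\chi_P$ cuts every edge of $C_P$.

For adjacent parts $P,P'$, pick one edge $uv$ with $u\in P$ and $v\in P'$. Call it a \emph{link}, and put $\tau_{PP'}=-\chi_P(u)\chi_{P'}(v)$. Solve the sign problem, at a cost of $O(1)$ rounds of $N$ per round of $Q$, and give $v\in P$ the tentative color $y_P\chi_P(v)$. A link is cut exactly when its edge in $Q$ is satisfied.

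\emph{A partial solution that meets every part.}
Call a colored set $H\subseteq V$ \emph{supported} if each of its nodes has two cut edges to nodes of $H$. In each part $P$, take the smallest subtree of the spanning tree that contains all endpoints in $P$ of cut links, and all nodes of $C_P$ if $P$ is exempt. Let $H$ consist of the nodes of these subtrees. Then $H$ meets every part.

The set $H$ is supported. This is clear at nodes of $C_P$ and at nodes with two edges in their subtree. Any other leaf of a subtree has its tree edge and a cut link. If a subtree is a single node, then its part is not exempt, so at least two cut links end at that node. We keep the colors on $H$ and erase all others.

\emph{Growing a supported set.}
Let $W\subseteq V\setminus H$ be connected. If $W$ contains an even cycle, we can color that cycle properly and add it to $H$. If three edges lead from $W$ to $H$, then one of the two proper colorings of a spanning tree of $W$ cuts at least two of them. We can then add the tree path between the endpoints in $W$ of these two edges. This path may be a single node. In both cases $H$ remains supported and gains a node of $W$.

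Every $v\notin H$ lies in such a set $W\subseteq B(v,3D^8)$. Indeed, if the component of $v$ in $N-H$ has at most $2D^8$ nodes, it qualifies by Lemma~\ref{lem:facts}(a). Otherwise, take a connected set of $2D^8+1$ nodes of this component that contains $v$. It meets three different parts. Inside each of them, extend the set along a path towards $H$, stopping just before the first node of $H$. The result has three edges to $H$, which are distinct because they lie in different parts.

Now process the nodes in any order. At node $v$, repeat the growth step until $v\in H$. This terminates, since every step adds a node of $B(v,3D^8)$. It is a greedy procedure, and it ends with $H=V$.
\end{proof}

\subsection{The deterministic algorithm}

A \emph{core} of the sign problem is a set $K$ of nodes with signs, such that $K$ contains all exempt nodes and each non-exempt node of $K$ has two satisfied edges inside $K$.

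\begin{lemma}\label{lem:extend}
Suppose that the nodes are given a core $K$ and a number $m$ such that every component of $Q-K$ has at most $m$ nodes. Then $K$ can be extended to a solution of the sign problem in $O(\log m+\log^* n)$ deterministic rounds.
\end{lemma}

\begin{proof}
Let $U$ be the set of nodes outside the initial core. The algorithm has three steps.
\begin{enumerate}[noitemsep]
\item Greedily give the nodes of $U$ tentative signs, so that each node satisfies at least half of its edges to earlier nodes of $U$.
\item Add to $K$, with its tentative sign, every node on a cycle of satisfied edges in $Q[U]$ of length at most $2\lceil\log m\rceil$. Erase the other tentative signs.
\item In each further round, every node outside $K$ with at least three neighbors in $K$ picks a sign that satisfies two of these edges, and joins $K$.
\end{enumerate}
The set $K$ is a core throughout. We show that the last step finishes in $O(\log m)$ rounds.

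Fix a component of $Q[U]$. Let $W$ be the set of its nodes that are still outside $K$ at some point of the last step. The tentative signs satisfied at most $2|W|$ edges inside $W$, since otherwise Lemma~\ref{lem:facts}(b) gives a cycle that joined $K$ in the second step. On the other hand, the greedy choices of the nodes of $W$ satisfied at least $e(W)/2$ distinct edges, each of which lies inside $W$ or leaves it. Hence $e(W)/2\le2|W|+\partial W$. No node of $W$ is exempt, so
\[
D|W|\le 2e(W)+\partial W\le 8|W|+5\,\partial W .
\]
For $D\ge23$ this gives $\partial W\ge3|W|$. All edges leaving $W$ end in $K$, and nodes with at most two of them account for at most $2|W|$. So at least $|W|/\Delta_Q$ nodes of $W$ have three neighbors in $K$. Thus $W$ shrinks by a constant factor in every round.
\end{proof}

\subsection{The randomized algorithm}

For the randomized bound, we need a core whose complement has components of size $O(\log n)$. Choose all signs independently and uniformly. Let $Y_0=V(Q)$. Let $Y_{t+1}$ consist of the exempt nodes and the nodes of $Y_t$ with at least \emph{three} satisfied edges to $Y_t$. Write $Y_\infty=\bigcap_tY_t$.

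\begin{lemma}\label{lem:shatter}
With probability at least $1-2/n^2$, every component of $Q-Y_\infty$ has at most $m=\lceil12\Delta_Q^2\log n\rceil$ nodes.
\end{lemma}

\begin{proof}
Call a non-exempt node \emph{bad} if it has at most five satisfied edges. Since $Q$ is simple, the edges at a node are satisfied independently with probability $1/2$. So a node is bad with probability at most $p=D^62^{-D}$. These events are mutually independent for nodes at pairwise distance at least three.

Let $Z$ be a component of $Q-Y_\infty$. Let $Z_j$ be the set of its nodes at distance at least $j$, in $Q[Z]$, from every bad node of $Z$. For $j\ge1$, a node of $Z_j$ has at least six satisfied edges. At least four of them lead to nodes that were removed strictly before it, and those nodes lie in $Z_{j-1}$. Conversely, a removed node has at most two satisfied edges to nodes removed after it. Therefore $4|Z_j|\le2|Z_{j-1}|$, which gives
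\[
|Z_j|\le2^{-j}|Z| .
\]
In particular, at least half of $Z$ is bad.

Let $I$ be a maximal set of bad nodes of $Z$ at pairwise distance at least three in $Q$. Put $j=\lceil\log(4\Delta_Q^2)\rceil$. Then
\[
|I|\ge\frac{|Z|}{4\Delta_Q^2}\ge|Z_j| .
\]
Every node of $Z$ is within distance $j+1$ of $F=I\cup Z_j$. Hence $F$ is connected in the power graph $Q^{2j+3}$, whose maximum degree is at most $\Gamma=\Delta_Q^{2j+4}$. Moreover, at least half of $F$ consists of bad nodes at pairwise distance at least three.

The power graph has at most $n\Gamma^{2k}$ connected sets of size $k$, since each is traced by a walk around a spanning tree. The probability that one of them has the property just stated is at most
\[
n\,\Gamma^{2k}\,2^k\,p^{k/2}\le n2^{-k}.
\]
The inequality holds for large $D$ because $\log\Gamma=O(\log^2D)$. Summing over $k\ge3\log n$ gives at most $2/n^2$. Outside this event, every component satisfies $|Z|\le4\Delta_Q^2|F|\le m$.
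\end{proof}

The set $Y_\infty$ is a core, but the removals may go on for $m$ rounds, which is too long. We therefore stop early and repair the result. This is why the process asks for three satisfied edges when a core needs only two.

\begin{lemma}\label{lem:stop}
If every component of $Q-Y_\infty$ has at most $m$ nodes, then a core $K\supseteq Y_\infty$ can be computed in $O(\log m)$ rounds.
\end{lemma}

\begin{proof}
Compute $Y_t$ for $t=\lceil\log m\rceil+2$. A \emph{certificate} for a non-exempt node $v\in Y_t$ is a set of satisfied edges inside $B(v,t)$ such that $v$, and every endpoint outside $Y_t$, meets at least two of them. We claim that certificates exist. Given the claim, each such $v$ finds one by inspecting its ball. Let $K$ consist of $Y_t$ and all endpoints of the chosen certificates, with their random signs. Then $K$ is a core and contains $Y_\infty$.

To prove the claim, fix a satisfied edge from $v$ to some $v_1\in Y_{t-1}$. Consider the non-backtracking walks $v,v_1,\dots,v_i$ along satisfied edges, with $i\le t$ and $v_h\in Y_{t-h}$ for all $h$. Each inner node of such a walk meets two of its edges. If one of these walks ends in $Y_\infty\subseteq Y_t$, take its edges.

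Otherwise, after their first step, all the walks stay in the component of $v_1$ in $Q-Y_\infty$. That component has no exempt node, so every walk of length less than $t$ has at least two continuations. There are thus at least $2^{t-1}>m$ walks of length $t$, and two of them end at the same node. Choose two distinct walks of equal length with a common last node, as short as possible. By minimality their last edges differ. Take the edges of both walks.

In either case we obtain a set of edges that contains $vv_1$, and in which every endpoint outside $Y_t$ meets at least two edges. The union of these sets for two different choices of $v_1$ is a certificate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction}, it suffices to solve the sign problem. The exempt nodes with arbitrary signs form a core, so Lemma~\ref{lem:extend} with $m=n$ gives the deterministic bound. For the randomized bound, Lemmas~\ref{lem:shatter} and~\ref{lem:stop} give with high probability a core to which Lemma~\ref{lem:extend} applies with $m=O(\log n)$. The total time is $O(\log m+\log^* n)=O(\log\log n)$.
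\end{proof}

\subsection{Comparison with best responses}

Best responses do not attain the randomized bound. The reason is a cascade like the one in~\cite[Section~1.1]{potential}, and a cascade of logarithmic length arises by chance.

\begin{proposition}\label{prop:br}
For every large even $n$, there are a 3-regular network on $n$ nodes and a fair schedule such that best responses in the minority game, started from a uniformly random profile, need $\Omega(\log n)$ rounds with high probability.
\end{proposition}

\begin{proof}
Take two cycles $(a_i)$ and $(b_i)$ of length $n/2$ and add all edges $a_ib_i$. Let $\ell=\lfloor(\log n)/16\rfloor$. Choose $\Omega(n/\ell)$ disjoint segments, each indexed by $|i|\le2\ell$. Within each segment, schedule the nodes with $|i|\le\ell$ by decreasing $|i|$, and the others by increasing $|i|$.

With probability $2^{-8\ell-2}\ge n^{-1/2}/4$, a given segment starts with $a_i$ and $b_i$ both playing $(-1)^i$, except that $a_0$ plays $-1$. With high probability some segment does. By induction, in each round $r<\ell$ the nodes $a_r$ and $a_{-r}$ of this segment switch, and no other node with $|i|\le2\ell-r$ does. After that round $a_{r+1}$ has only one cut edge, so the profile is not an equilibrium.
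\end{proof}

\section{Completeness of the minority game}\label{sec:complete}

We now show that at large degree the minority game can simulate other potential games.

\begin{theorem}\label{thm:complete}
For all $\Delta$, $q$ and $\varepsilon>0$ there are constants $\Delta'$ and $C$ with the following property. Let $G$ be a graphical potential game with maximum degree $\Delta$, at most $q$ actions per agent, and utilities in $[0,1]$. In $O(1)$ deterministic rounds, the agents can construct a network $N'$ of maximum degree at most $\Delta'$ such that:
\begin{enumerate}[noitemsep]
\item Each agent hosts $C$ nodes of $N'$, and adjacent nodes have hosts at distance at most $C$.
\item Every Nash equilibrium of the minority game on $N'$ yields an $\varepsilon$-equilibrium of $G$, in which each agent reads its action from the nodes that it hosts.
\end{enumerate}
\end{theorem}

A $T(n)$-round algorithm for the minority game of degree $\Delta'$ thus solves $G$ in $O(T(Cn)+1)$ rounds. If the utilities come from a fixed finite set, a small enough $\varepsilon$ gives exact equilibria.

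\subsection{Constructing the network}

We use a large integer $\Lambda$, fixed at the end. Until then, constants in $O(\cdot)$ depend only on $\Delta$ and $q$.

\paragraph{Encoding actions.}
Fix $k\ge2$ with $2^k\ge q$, and surjections $\pi_v\colon\mathbb F_2^k\to A_v$. Agent $v$ owns a \emph{spin} $x_{v,g}\in\{\pm1\}$ for each $g\in\mathbb F_2^k$. As in the Hamming code, these spins encode the action
\[
\pi_v\Bigl(\sum_{g\,:\,x_{v,g}=-1}g\Bigr).
\]
Any change of action can be made by flipping one spin. Negating all spins changes no action, since the elements of $\mathbb F_2^k$ sum to zero. Call a spin \emph{improving} at $x$ if flipping it raises its owner's utility by more than $\varepsilon$. If no spin is improving, the encoded profile is an $\varepsilon$-equilibrium.

Write $x_S=\prod_{i\in S}x_i$ and $\sigma_S=\sum_{i\in S}x_i$, and expand the potential as $\Phi=\sum_S\widehat\Phi(S)x_S$. Only sets of even size occur, because $\Phi(-x)=\Phi(x)$. If $S$ contains a spin of $v$, then $\widehat\Phi(S)=\widehat{u_v}(S)$. This coefficient lies in $[-1,1]$, and $v$ can compute it. Let $\mathcal S$ be the family of nonempty sets of even size whose spins all belong to the agents of a single ball $B(v)$. It contains every nonempty $S$ with $\widehat\Phi(S)\ne0$, and each spin lies in $O(1)$ of its members.

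Let $a_S$ be an integer nearest to $-\Lambda\widehat\Phi(S)$, and put $\Psi=\sum_{S\in\mathcal S}a_Sx_S$. If $x'$ arises from $x$ by flipping an improving spin, then
\begin{equation}\label{eq:gain}
\Psi(x')-\Psi(x)\le-\varepsilon\Lambda+O(1).
\end{equation}

\paragraph{Rewriting the potential.}
For $S\in\mathcal S$, let $\theta$ range over the even integers with $|\theta|<|S|$. For any integer $a$,
\[
a\,x_S=|a|\sum_{\{i,j\}\subseteq S}x_ix_j-\sum_\theta\bigl(|a|+a(-1)^{(|S|-\theta)/2}\bigr)\,|\sigma_S-\theta|+\text{const}.
\]
Indeed, $x_S=(-1)^{(|S|-\sigma_S)/2}$, and the sum over pairs is $(\sigma_S^2-|S|)/2$. So both sides are even functions of $\sigma_S$. Their second differences with step two both equal $-4a(-1)^{(|S|-\theta)/2}$ at each $\theta$. Hence they differ by an even affine function, which is a constant.

Choose an integer $X=\Theta(\Lambda)$ with $\sum_{S\ni i}|a_S|\le X/2$ for all spins $i$. Apply the identity to each term of $\Psi$. Then use $x_ix_j=|x_i+x_j|-1$ to raise the coefficient of every pair to $X$. This gives
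\begin{equation}\label{eq:form}
\Psi=X\sum_{\{i,j\}\in\mathcal S}x_ix_j-\sum_{S\in\mathcal S}\sum_\theta c_{S,\theta}\,|\sigma_S-\theta|+\text{const},
\end{equation}
with integers $0\le c_{S,\theta}=c_{S,-\theta}\le2X$, where $c_{S,\theta}\le X$ if $\theta\ne0$.

\paragraph{Breaking ties.}
Order the spins by the identifier of the owner and then by $g$. For $S\in\mathcal S$, let $t_S(x)$ be the value of the first improving spin of $S$, or of the first spin of $S$ if none is improving. This function depends on a set $J_S$ of $O(1)$ nearby spins, and $t_S(-x)=-t_S(x)$.

For $T\subseteq J_S$ of odd size, let $\Maj_T=\sgn\sigma_T$. The expansion of $\Maj_T$ involves only odd subsets of $T$. For $|T|=2r+1$, its coefficient at $x_T$ is $(-1)^r\binom{2r}{r}4^{-r}\ne0$~\cite[Section~5.3]{ODonnell}. These functions therefore span the odd functions on $J_S$ over the rationals, and
\[
\gamma_S\,t_S=\sum_Tb_{S,T}\Maj_T
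\]
for some integers $b_{S,T}$ and $\gamma_S\ge1$. There are only $O(1)$ possible functions $t_S$ up to renaming the spins, so these integers can be taken to be $O(1)$.

\paragraph{The network.}
To \emph{join} two sets of nodes means to add all edges between them.
\begin{enumerate}[noitemsep]
\item For each spin $i$, create a block $V_i$ of $X$ nodes. Join $V_i$ to $V_j$ whenever $\{i,j\}\in\mathcal S$.
\item For each $S$ and $\theta$, create a set $Z_{S,\theta}$ of $c_{S,\theta}$ nodes. Join it to every $V_i$ with $i\in S$.
\item For each $S$ and $\theta>0$, create blocks $R_{S,\theta}$ and $R_{S,-\theta}$ of $\theta X$ nodes each. Join them to each other, and join them to $Z_{S,\theta}$ and $Z_{S,-\theta}$, respectively.
\item A \emph{$T$-gate} is a pair of nodes joined to every $V_i$ with $i\in T$. Connect each $z\in Z_{S,\theta}$ to $T$-gates by $|b_{S,T}|$ \emph{wires}, for every $T$. If $b_{S,T}<0$, a wire is a new node adjacent to $z$ and to both nodes of a gate. If $b_{S,T}>0$, it consists of a new pair joined to a gate, and a new node adjacent to $z$ and to both nodes of that pair. There are $O(X)$ wires for each $(S,T)$. We distribute them over $O(1)$ new $T$-gates, with fewer than $X/2$ wires per gate.
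\item If the nodes of a block $V_i$, or of a block $R_{S,\theta}$ with $\theta>0$, have even degree, join one new node to that block.
\end{enumerate}
The owner of spin $i$ hosts $V_i$, and the owner of the first spin of $S$ hosts the nodes created for $S$. A node added in the last step has the same host as its block. Isolated nodes make the number of nodes per host equal. Once $\Lambda$ is fixed, the construction takes constant time, the degrees are bounded, and the first property of the theorem holds.

\subsection{Proving the properties of the network}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Consider a Nash equilibrium of the minority game on $N'$. Call the sum of the colors of a node's neighbors its \emph{field}. A node with nonzero field $h$ plays $-\sgn h$.

The nodes of $V_i$ have the same neighbors and odd degree, so they share a color $x_i$. We decode the profile of $G$ from these spins. Likewise, for $\theta>0$ the block $R_{S,\theta}$ has a common color $\rho_{S,\theta}$. The block $R_{S,-\theta}$ then plays $-\rho_{S,\theta}$, since $\theta X>c_{S,-\theta}$. Put $\rho_{S,0}=1$ and
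\[
w_{S,\theta}(x)=\sigma_S+\theta\rho_{S,|\theta|}.
\]
This is an even integer. By the symmetry of the coefficients, \eqref{eq:form} remains valid with $|w_{S,\theta}|$ in place of $|\sigma_S-\theta|$.

A node of a $T$-gate receives $X\sigma_T$ from the blocks, with $|\sigma_T|\ge1$, and has fewer than $X$ other neighbors. It therefore plays $-\Maj_T$. Each wire node has degree three and is determined by its two predecessors. So the wires contribute $-\sum_Tb_{S,T}\Maj_T=-\gamma_St_S$ to the field of $z\in Z_{S,\theta}$, and this field equals $Xw_{S,\theta}-\gamma_St_S$. For large $\Lambda$ we have $\gamma_S<2X$. All of $Z_{S,\theta}$ then plays
\[
z_{S,\theta}=\begin{cases}-\sgn w_{S,\theta}(x)&\text{if }w_{S,\theta}(x)\ne0,\\ t_S(x)&\text{otherwise.}\end{cases}
\]

Suppose that some spin is improving. Let $i$ be the first such spin in the whole network, and let $x'$ be obtained by flipping it. For every $S\ni i$ we have $t_S(x)=x_i$ and $w_{S,\theta}(x')=w_{S,\theta}(x)-2x_i$. It follows that
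\[
-|w_{S,\theta}|=z_{S,\theta}\,w_{S,\theta}\qquad\text{both at $x$ and at $x'$.}
\]
Indeed, a nonzero even number cannot move to the opposite sign in a step of two. If instead $w_{S,\theta}(x)=0$, then $z_{S,\theta}=x_i$ and $w_{S,\theta}(x')=-2x_i$. Substituting into~\eqref{eq:form} gives
\[
\Psi(x')-\Psi(x)=-2x_i\Bigl(X\sum_{j\,:\,\{i,j\}\in\mathcal S}x_j+\sum_{S\ni i}\sum_\theta c_{S,\theta}z_{S,\theta}\Bigr).
\]
The bracket is the field $h$ of a node of $V_i$, except for the contribution of $O(1)$ gate nodes and at most one node from the last step of the construction. In equilibrium $x_ih\le0$, so $\Psi(x')-\Psi(x)\ge-O(1)$. This contradicts~\eqref{eq:gain} once $\Lambda$ is large enough in terms of $\Delta$, $q$ and $\varepsilon$. Hence no spin is improving.
\end{proof}

\begin{corollary}\label{cor:large}
There is a constant $\Delta_0$ such that the minority game on networks of maximum degree $\Delta_0$ requires $\Omega(\log n)$ randomized rounds. So the randomized bound of Corollary~\ref{cor:minority} does not hold for all constant degrees.
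\end{corollary}

\begin{proof}
Consider a two-action game on a complete binary tree. Each agent earns $1/3$ per neighbor with the same action, and each leaf earns another $2/3$ for playing a prescribed action $b$, which is the same for all leaves. This is a potential game with utilities in $[0,1]$. By induction from the leaves, everybody plays $b$ in any $\frac14$-equilibrium. The root needs $\Omega(\log n)$ rounds to learn anything about $b$. Now apply Theorem~\ref{thm:complete}.
\end{proof}

\section{Conclusion}

We determined the distributed complexity of Nash equilibria in the minority game for maximum degree three and four, where randomness gives an exponential speedup. We also showed that the minority games of constant degree are complete for bounded-degree potential games with boundedly many actions and fixed accuracy.

Our results have limits. We do not settle the degrees from five up to $\Delta_0$. The growth step of Lemma~\ref{lem:reduction} adds paths, so it does not serve nodes that need three cut edges. At large constant degree, the exact power of $\log n$ remains undetermined. Finally, our algorithms have large constants and assume cooperating nodes. It would be interesting to find a simple mechanism under which selfish agents reach an equilibrium equally fast.

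\appendix

\section{Graph-theoretic lemmas for Section~\ref{sec:small}}\label{app:graphs}

\subsection{Boundaries and short cycles}

\begin{proof}[Proof of Lemma~\ref{lem:facts}]
(a) We may assume that $W$ is connected and has at least two nodes. Among three internally disjoint paths with the same ends, two form an even cycle. So every block of $N[W]$ is an edge or a cycle. If $c$ blocks are cycles, then $e(W)=|W|-1+c$ and $c\le e(W)/3$. Hence $2e(W)\le3|W|-3$, and $\partial W\ge3|W|-2e(W)\ge3$.

Next, replace the edges of each cycle by a star with a new center. The result is a tree with at least $c$ nodes of degree three or more, and hence with at least $c$ leaves. A leaf lies in only one block, so it has degree at most two in $N[W]$ and has an edge leaving $W$. Thus $c\le\partial W$, and
\[
3|W|\le2e(W)+\partial W\le2|W|+3\,\partial W .
\]

(b) Repeatedly delete nodes of degree at most two. Deleting all $k$ nodes in this way would remove fewer than $2k$ edges, so a subgraph of minimum degree at least three remains. Let $t=\lceil\log m\rceil$. At any node of this subgraph, at least $3\cdot2^{t-1}>m$ non-backtracking walks of length $t$ start. Two of them end at the same node. Their union has at most $2t$ edges and is not a forest.
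\end{proof}

\subsection{The partition}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Put $s=12D$, $s^*=\Delta s^2$, $L=(s^*)^2$ and $M=\Delta^2sL$. For large $D$ we have $2s^*\lceil\log M\rceil\le L$.

\emph{Regions and clusters.}
Greedily choose a maximal family of node-disjoint even cycles of length at most $L$. The set $U$ of remaining nodes contains no even cycle of length at most $L$. In $U$, greedily choose a maximal family of disjoint connected sets of $s$ nodes. Each component of what is left has fewer than $s$ nodes. By Lemma~\ref{lem:facts}(a), it is adjacent to a chosen cycle or a chosen set, and we attach it to one of them.

Call the enlarged cycles \emph{regions} and the enlarged sets \emph{clusters}. A region has at most $\Delta sL$ nodes and at most $M$ outgoing edges. A cluster lies in $U$ and has between $s$ and $s^*$ nodes. For the analysis, fix a spanning tree of each cluster. Each of these trees has two proper colorings.

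\emph{Absorbing clusters.}
Process the regions one at a time. As long as some unabsorbed cluster has at least five edges to the current region, the region absorbs that cluster.

We claim that a region absorbs fewer than $M$ clusters. Otherwise, consider the first $M$. They bring at least $5M$ edges, of which at most $M$ lead to the original region. So at least $4M$ edges run between these clusters. Coloring each spanning tree properly at random cuts half of these edges in expectation, so some choice cuts at least $2M$. By Lemma~\ref{lem:facts}(b), the multigraph of cut edges between the clusters has a cycle of length at most $2\lceil\log M\rceil$. Connecting its edges by tree paths gives a cycle in $N[U]$ of length at most $2s^*\lceil\log M\rceil\le L$. All its edges are cut, so it is even. This contradiction proves the claim. In particular, absorption is a greedy procedure, and the whole construction takes $O(\log^* n)$ rounds.

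\emph{The parts.}
The parts are the final regions and the unabsorbed clusters. They are connected and have at most $\Delta sL+Ms^*=O(D^7)$ nodes, which is at most $D^8$ for large $D$. Each region contains an even cycle.

An unabsorbed cluster contains no even cycle, so by Lemma~\ref{lem:facts}(a) it has at least $s/3=4D$ outgoing edges. At most four of them lead to any one region, since a region does not change after its turn. At most two lead to any other unabsorbed cluster. Indeed, given three such edges, some proper coloring of the two spanning trees cuts two of them, which yields an even cycle in $N[U]$ of length at most $2s^*\le L$. The cluster is therefore adjacent to at least $D$ other parts.
\end{proof}

\end{document}
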